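\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\newcommand{\dk}{\operatorname{div}^k}
\newcommand{\Ob}{\breve{\Omega}}
\newcommand{\Kb}{\breve{K}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\PP}{\mathcal{P}^k}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bff}{{\boldsymbol{f}}}
\newcommand{\bn}{{\boldsymbol{n}}}
\newcommand{\bp}{{\boldsymbol{p}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
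\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bY}{{\boldsymbol{Y}}}

\title[Multigrid in weighted H(div): a short proof]{A Short Proof of Multigrid Convergence in H(div) on Convex Axisymmetric Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the weighted $\bH(\dive)$ problem for the $k$-th Fourier mode, $|k|\geq1$, on a convex axisymmetric domain with a polygonal meridian section, discretized by lowest order Fourier finite elements on uniformly refined meshes. Oh proved that, for each fixed $k$, the multigrid V-cycle with multiplicative vertex patch smoothing converges uniformly in the meshsize. We give a short proof of this theorem, based on one elementwise interpolation operator, one duality argument, and a partition of unity. The bound we obtain for the convergence rate is also independent of $k$.
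\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega$ be a bounded polygon in the half plane $\{(r,z): r>0\}$, and let $\Ob\subset\RRR^3$ be the interior of the solid swept out when $\overline\Omega$ turns about the $z$-axis. We assume that $\Ob$ is convex. The problem behind this paper is to find $\bU\in\bH(\dive,\Ob)$ with
\begin{equation}\label{3d}
\int_{\Ob}\bU\cdot\bphi+\dive\bU\,\dive\bphi=\int_{\Ob}\boldsymbol{F}\cdot\bphi\quad\text{for all }\bphi\in\bH(\dive,\Ob).
\end{equation}
A Fourier expansion in the angle $\theta$ splits (\ref{3d}) into problems on $\Omega$, one for each mode $k$. These problems carry the weight $r$, which degenerates on the axis, and their divergence operator contains the singular coefficient $k/r$.

For unweighted $\bH(\dive)$ problems, multigrid convergence was established by Arnold, Falk, and Winther \cite{AFW97,AFW00} and by Hiptmair \cite{Hiptmair}. Axisymmetric Laplace and Maxwell problems with axisymmetric data were treated in \cite{GP,CGO}. For the modes $|k|\geq1$ of (\ref{3d}), Oh \cite{OhMG} proved uniform convergence of the V-cycle for the finite elements of \cite{Oh15}, and hers is the only proof we know of. It adapts \cite{AFW00}. It uses a discrete de Rham complex, the bounded commuting projections of \cite{OhHodge}, new error estimates for two of these projections, regularity and superconvergence results for a weighted mixed method, and separate two-level estimates for the two parts of a discrete Helmholtz decomposition.

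We prove the same theorem (Theorem~\ref{main} below) without any of these tools, and with a rate bound that does not depend on $k$. The task is to split a finite element function $\bv$, orthogonal to the next coarser space, into functions supported on vertex patches. We view $\bv$ as a field $\breve\bv$ on $\Ob$, solve $\bc+\curl\curl\bc=\breve\bv$, and put $\bb=\curl\bc$. One duality argument shows that $\bb$ and $\bc$ are both of order $h$. With the hat functions $\lambda_j$ of the mesh we then write
\[
\breve\bv=\sum_j\bigl(\lambda_j\bc+\curl(\lambda_j\bb)\bigr)
\]
and interpolate each term. The potential $\bb$ is never discretized, so no $\bH(\curl)$ finite element space appears. Apart from textbook facts, the only result we quote is the classical $\bH^1$ regularity of vector fields on convex domains in $\RRR^3$, which involves no weights and no meshes.

Several of the ideas have a history. The reduction of V-cycle convergence to a stable splitting is standard \cite{BH,Bramble,AFW97,AFW00}, and we include its proof for completeness. The duality argument is of Aubin--Nitsche type. Cutting off a potential by a partition of unity is familiar from overlapping Schwarz methods \cite{Toselli,PZ,LXZ} and from a posteriori error analysis \cite{Schoberl}. Weighted edge moments were used for axisymmetric data in \cite{CGP,Ervin}, and weighted Poincar\'e inequalities like the one below are in \cite{BBD}. Our contribution is the choice of degrees of freedom for $|k|\geq1$ and the way these ideas are combined.

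Section~\ref{prelim} fixes the notation. The interpolation operator is constructed in section~\ref{interp}, and the duality argument is in section~\ref{dual}. Section~\ref{algo} states the algorithm and the main theorem, section~\ref{analysis} proves it, and section~\ref{concl} contains closing comments.

\section{Preliminaries}\label{prelim}

For $D\subset\Omega$, let $L^2_r(D)$ be the $L^2$ space of the measure $r\,drdz$, with norm $\|\cdot\|_{r,D}$. Let $H^1_r(D)$ consist of the $f\in L^2_r(D)$ for which $|f|_{1,r,D}=\|(\partial_rf,\partial_zf)\|_{r,D}$ is finite. We drop $D$ when $D=\Omega$, and we write $(\cdot,\cdot)_r$ for the inner product of $L^2_r(\Omega)$. For $\bu=(u_r,u_\theta,u_z)$ the norms are taken componentwise, and $\bu_{rz}=(u_r,u_z)$. Integrals over planar sets are with respect to $drdz$.

Let $k$ be an integer with $|k|\geq1$. Define
\[
\dk\bu=\partial_ru_r+\frac{u_r-ku_\theta}{r}+\partial_zu_z,\qquad
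\Lambda(\bu,\bv)=(\bu,\bv)_r+(\dk\bu,\dk\bv)_r .
\]
The form $\Lambda$ is the inner product of $\bH_r(\dk,\Omega)=\{\bu\in\bL^2_r(\Omega):\dk\bu\in L^2_r(\Omega)\}$. Its norm is $\|\cdot\|_\Lambda$, and $\|\cdot\|_{\Lambda,D}$ is the same norm taken over $D$.

Let $\TT_1$ be a conforming triangulation of $\Omega$, and obtain $\TT_l$ from $\TT_{l-1}$ by joining edge midpoints. The meshsize of $\TT_l$ is $h_l=2^{1-l}h_1$. Throughout, $C$ denotes positive constants that depend only on $\Omega$ and $\TT_1$. In particular, \emph{they do not depend on $l$ or $k$}.

The finite element space of \cite{Oh15,OhMG} is
\[
\bC_l=\{\bu\in\bH_r(\dk,\Omega):\bu|_K\in\PP\text{ for all }K\in\TT_l\},
\]
where $\PP$ is the four-dimensional space of the fields $\bp$ with
\begin{equation}\label{Pk}
\bp_{rz}=(\alpha_1+\beta r,\ \alpha_2+\beta z),\qquad p_\theta=\frac{p_r}{k}+\gamma r,\qquad \alpha_1,\alpha_2,\beta,\gamma\in\RRR .
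\end{equation}
Thus $\bp_{rz}$ is a lowest order Raviart--Thomas field, whose normal component is constant on each edge, and $\dk\bp=2\beta-k\gamma$ is constant. Clearly $\bC_{l-1}\subset\bC_l$. The discrete problem is to find $\bu\in\bC_l$ with
\begin{equation}\label{problem}
\Lambda(\bu,\bv)=(\bff,\bv)_r\quad\text{for all }\bv\in\bC_l .
\end{equation}

We record three facts about a triangle $K\in\TT_l$. Let $r_K=\max_Kr$, let $e$ be an edge of $K$ that does not lie on the axis, let $\rho_e$ be the height of $K$ over $e$, and let $p$ be a polynomial of degree at most two. Then
\begin{equation}\label{mesh}
r_K|K|\leq3\int_Kr,\qquad \int_Kr\leq C\rho_e\int_er\,ds,\qquad h_l|p|_{1,r,K}\leq C\|p\|_{r,K}.
\end{equation}
Indeed, $K$ is a copy of a triangle of $\TT_1$ scaled by $2^{1-l}$, and $r_K\lambda\leq r\leq r_K$ on $K$ for one of its barycentric coordinates $\lambda$. This gives the first inequality and, by scaling, the third. The smallest positive $r$-coordinate of a vertex is at worst halved by a refinement, so $h_l\leq C\max_er$ and hence $r_K\leq C\max_er$. Since $\rho_e\int_er\,ds\geq|K|\max_er$, the second inequality follows.

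Next we pass between $\Omega$ and $\Ob$. On subsets of $\Ob$ we use Lebesgue measure divided by $\pi$. We write $(\cdot,\cdot)$, $\|\cdot\|$, and $|\cdot|_1$ for the $L^2$ inner product, the $L^2$ norm, and the $H^1$ seminorm on $\Ob$. A subscript $\Kb$ restricts them to the solid swept out by $K$. Scalars and vectors on $\Omega$ are lifted to $\Ob$ by
\[
\breve s=s\sin k\theta,\qquad \breve\bu=u_r\sin k\theta\,\be_r+u_\theta\cos k\theta\,\be_\theta+u_z\sin k\theta\,\be_z,
\]
where $\be_r,\be_\theta,\be_z$ is the cylindrical frame. The lifting is an isometry of the $L^2$ spaces. Its adjoint $M$ extracts the $k$-th mode:
\[
MS=\frac1\pi\int_0^{2\pi}S\sin k\theta\,d\theta,\qquad
M\bU=\frac1\pi\int_0^{2\pi}(U_r\sin k\theta,\ U_\theta\cos k\theta,\ U_z\sin k\theta)\,d\theta .
\]
We have $M\breve\bu=\bu$. Moreover $M$ commutes with $\partial_r$ and $\partial_z$, and the frame depends only on $\theta$. Hence, for scalars as well as vectors,
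\begin{equation}\label{M}
(\breve\bu,\bU)=(\bu,M\bU)_r,\qquad \|M\bU\|_{r,K}\leq\|\bU\|_{\Kb},\qquad |M\bU|_{1,r,K}\leq|\bU|_{1,\Kb}.
\end{equation}
The formula $\dive\bU=r^{-1}\partial_r(rU_r)+r^{-1}\partial_\theta U_\theta+\partial_zU_z$ gives
\begin{equation}\label{Mdiv}
\dk M\bU=M\dive\bU\ \text{ for }\bU\in\bH(\dive,\Ob),\qquad \dive\breve\bv=(\dk\bv)\sin k\theta\ \text{ for }\bv\in\bC_l .
\end{equation}
The second identity holds in distributions on all of $\Ob$, because $\breve\bv$ is bounded and so its flux through the cylinder $r=\varepsilon$ is $O(\varepsilon)$. Thus $\breve\bv\in\bH(\dive,\Ob)$.

Finally, $\bH_0(\curl,\Ob)$ and $\bH_0(\dive,\Ob)$ are the usual spaces with zero tangential and zero normal trace. They contain $\nabla H^1_0(\Ob)$ and $\curl\bH_0(\curl,\Ob)$, respectively. We will use the following classical result \cite[Theorem 2.17]{ABDG}.

\begin{theorem}\label{reg}
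Let $\Ob\subset\RRR^3$ be a bounded convex domain. If $\bU$ belongs to $\bH_0(\curl,\Ob)\cap\bH(\dive,\Ob)$ or to $\bH(\curl,\Ob)\cap\bH_0(\dive,\Ob)$, then $\bU\in\bH^1(\Ob)$ and
\[
|\bU|_1\leq C(\|\bU\|+\|\curl\bU\|+\|\dive\bU\|).
\]
\end{theorem}

\section{Error Estimates for a Commuting Interpolation Operator}\label{interp}

In this section $K\in\TT_l$, $h=h_l$, and $\bar f=\int_Kfr\big/\int_Kr$ is the weighted mean of $f$ on $K$. Smooth functions on $\overline K$ are dense in $H^1_r(K)$, as one sees by dilating about an interior point and mollifying.

\begin{lemma}\label{scalar}
Let $f\in H^1_r(K)$, and let $e$ be an edge of $K$ not on the axis. Then
\begin{gather}
\frac{\int_e|f|\,r\,ds}{\int_er\,ds}+\frac1{|K|}\int_K|f|\leq C\Bigl(\int_Kr\Bigr)^{-1/2}\bigl(\|f\|_{r,K}+h|f|_{1,r,K}\bigr),\label{trace}\\
\|f-\bar f\|_{r,K}\leq2h|f|_{1,r,K}.\label{poincare}
\end{gather}
\end{lemma}

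\begin{proof}
We may assume that $f$ is smooth. Write $\bx=(r,z)$, and let $\ba$ be a vertex of $K$ with opposite edge $e'$. The planar divergence theorem for the field $r|f|(\bx-\ba)$ reads
\[
\rho_{e'}\int_{e'}|f|\,r\,ds+r(\ba)\int_K|f|=\int_K\bigl(3|f|+(\bx-\ba)\cdot\nabla|f|\bigr)r .
\]
Both terms on the left are nonnegative. The right side is at most $3(\int_Kr)^{1/2}(\|f\|_{r,K}+h|f|_{1,r,K})$. To bound the first term in (\ref{trace}), take $e'=e$ and use (\ref{mesh}). To bound the second, take $r(\ba)=r_K$ and use $r_K|K|\geq\int_Kr$.

For (\ref{poincare}), let $\bx_t=(1-t)\bx+t\by$. By the symmetry between $\bx$ and $\by$,
\begin{align*}
2\|f-\bar f\|_{r,K}^2\int_Kr&=\int_K\int_K|f(\bx)-f(\by)|^2r(\bx)r(\by)\,d\bx\,d\by\\
&\leq2h^2\int_0^{1/2}\int_K\int_K|\nabla f(\bx_t)|^2r(\bx)r(\by)\,d\bx\,d\by\,dt .
\end{align*}
For $t\leq1/2$ we have $r(\bx)\leq2r(\bx_t)$ and $d\bx\leq4\,d\bx_t$. So the last line is at most $8h^2|f|_{1,r,K}^2\int_Kr$.
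\end{proof}

Our degrees of freedom are suggested by the identity
\begin{equation}\label{gauss}
\int_K(\dk\bu)\,r=\int_{\partial K}\bu_{rz}\cdot\bn\;r\,ds-k\int_Ku_\theta .
\end{equation}
It holds for smooth $\bu$, and it extends to $\bH^1_r(K)$ by (\ref{trace}). An edge on the axis contributes nothing to it. We take
\begin{align*}
\sigma_e(\bu)&=\frac{\int_e\bu_{rz}\cdot\bn\;r\,ds}{\int_er\,ds}&&\text{for each edge $e$ of $K$ not on the axis},\\
\sigma_\theta(\bu)&=\frac1{|K|}\int_Ku_\theta,\\
\sigma_r(\bu)&=\frac1{|K|}\int_Ku_r&&\text{only if $K$ has an edge on the axis}.
\end{align*}
In either case there are four functionals.

\begin{lemma}\label{unisolvent}
For $\bp\in\PP$ we have $\max_K|\bp|\leq Cm$, where $m$ is the largest modulus of the four degrees of freedom of $\bp$. In particular, these are unisolvent.
\end{lemma}

\begin{proof}
Let $\ba_i$ be the vertex opposite the edge $e_i$, and let $t_i$ be the constant outward normal component of $\bp_{rz}$ on $e_i$. Then
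\[
\bp_{rz}=\sum_{i=1}^3t_i\,\frac{\bx-\ba_i}{\rho_{e_i}},\qquad\text{and}\qquad \frac{|\bx-\ba_i|}{\rho_{e_i}}\leq C\ \text{ on }K .
\]
If $e_i$ is not on the axis, then $t_i=\sigma_{e_i}(\bp)$. If $e_3$, say, is on the axis, then the $r$-component of $(\bx-\ba_3)/\rho_{e_3}$ has average $-2/3$ over $K$, so $|t_3|\leq C(|t_1|+|t_2|+|\sigma_r(\bp)|)$. In both cases $|\bp_{rz}|\leq Cm$. By (\ref{Pk}) and $|k|\geq1$, the average of $\gamma r$ over $K$ then has modulus at most $Cm$. By (\ref{mesh}), $|\gamma|r_K\leq Cm$, and so $|p_\theta|\leq Cm$.
\end{proof}

If $\bu|_K\in\bH^1_r(K)$ for all $K\in\TT_l$, we define $\Pi_l\bu$ on each $K$ as the element of $\PP$ that has the same degrees of freedom as $\bu|_K$. This operator acts triangle by triangle and is the identity on $\bC_l$.

\begin{theorem}\label{Pi}
Let $\bu\in\bH_r(\dk,\Omega)$ satisfy $\bu|_K\in\bH^1_r(K)$ for all $K\in\TT_l$. Then $\Pi_l\bu\in\bC_l$, and on each $K$,
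\begin{align}
\dk\Pi_l\bu&=\overline{\dk\bu},\label{commute}\\
\|\Pi_l\bu\|_{r,K}&\leq C\bigl(\|\bu\|_{r,K}+h|\bu|_{1,r,K}\bigr),\label{stable}\\
\|\bu-\Pi_l\bu\|_{r,K}&\leq Ch\bigl(|\bu|_{1,r,K}+\|\dk\bu\|_{r,K}\bigr).\label{approx}
\end{align}
\end{theorem}

\begin{proof}
An interior edge does not lie on the axis, and the normal component of $\bu_{rz}$ has no jump across it. The same is then true for $\Pi_l\bu$, whose normal component there is $\sigma_e(\bu)$. Hence $\Pi_l\bu\in\bC_l$. The right side of (\ref{gauss}) is the same for $\bu$ and $\Pi_l\bu$, and $\dk\Pi_l\bu$ is constant on $K$. This proves (\ref{commute}). Estimate (\ref{stable}) follows from Lemma~\ref{unisolvent} and (\ref{trace}), and it holds for every $\bu\in\bH^1_r(K)$.

To prove (\ref{approx}), set
\[
q=\frac{u_\theta-u_r/k}{r}=\frac1k\bigl(\partial_ru_r+\partial_zu_z-\dk\bu\bigr),\qquad \gamma=\frac{\overline{rq}}{\bar r},\qquad
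\bp=\Bigl(\bar u_r,\ \frac{\bar u_r}{k}+\gamma r,\ \bar u_z\Bigr).
\]
Then $\bp\in\PP$, and $\bu-\bp$ has weighted mean zero. Since $\bar r\geq|K|^{-1}\int_Kr\geq r_K/3$, we have $|\gamma|\leq3\overline{|q|}$, and so $|\bp|_{1,r,K}=\|\gamma\|_{r,K}\leq3\|q\|_{r,K}$. Applying (\ref{stable}) and (\ref{poincare}) to $\bu-\bp$, we get
\[
\|\bu-\Pi_l\bu\|_{r,K}=\|(I-\Pi_l)(\bu-\bp)\|_{r,K}\leq Ch|\bu-\bp|_{1,r,K}\leq Ch\bigl(|\bu|_{1,r,K}+\|q\|_{r,K}\bigr).
\]
The second expression for $q$ now gives (\ref{approx}).
\end{proof}

\section{A Dual Problem in Three Dimensions}\label{dual}

The next lemma is the only place where convexity is used.

\begin{lemma}\label{duality}
Let $\Ob$ be convex and $l\geq2$, and let $\bv\in\bC_l$ be $\Lambda$-orthogonal to $\bC_{l-1}$. Then $\breve\bv=\bc+\curl\bb$ with $\bc\in\bH(\dive,\Ob)$, $\bb\in\bH^1(\Ob)$, and
\[
h_l^{-1}\bigl(\|\bc\|+\|\bb\|\bigr)+|\bb|_1\leq C\|\bv\|_\Lambda .
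\]
\end{lemma}

\begin{proof}
Let $\bc\in\bH_0(\curl,\Ob)$ solve
\[
(\bc,\bphi)+(\curl\bc,\curl\bphi)=(\breve\bv,\bphi)\quad\text{for all }\bphi\in\bH_0(\curl,\Ob).
\]
Put $\bb=\curl\bc$ and $\eta=(\|\bc\|^2+\|\bb\|^2)^{1/2}$. Then $\breve\bv=\bc+\curl\bb$, so $\dive\bc=\dive\breve\bv$ is square integrable. Also $\eta^2=(\breve\bv,\bc)$, so $\eta\leq\|\bv\|_r$. The field $\bb$ lies in $\bH_0(\dive,\Ob)$, is divergence free, and has curl $\breve\bv-\bc$. Theorem~\ref{reg} therefore gives $|\bb|_1\leq C\|\bv\|_r$.

It remains to show that $\eta\leq Ch_l\|\bv\|_\Lambda$. Let $s\in H^1_0(\Ob)$ solve
\[
(s,\psi)+(\nabla s,\nabla\psi)=-(\bc,\nabla\psi)\quad\text{for all }\psi\in H^1_0(\Ob),
\]
and put $\bw=\bc+\nabla s$. Then $\|s\|^2+|s|_1^2\leq\eta^2$, and
\[
\bw\in\bH_0(\curl,\Ob),\qquad\curl\bw=\bb,\qquad\dive\bw=s .
\]
By Theorem~\ref{reg}, $|\bw|_1\leq C\eta$. Let $\bu=M\bw$, so that $\dk\bu=Ms$ by (\ref{Mdiv}). We apply (\ref{approx}), (\ref{commute}), and (\ref{poincare}) on $\TT_{l-1}$, and then (\ref{M}), to obtain
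\[
\|\bu-\Pi_{l-1}\bu\|_\Lambda\leq Ch_{l-1}\bigl(|\bu|_{1,r}+\|Ms\|_r+|Ms|_{1,r}\bigr)\leq Ch_l\,\eta .
\]
Now integrate by parts, and use (\ref{M}), (\ref{Mdiv}), and the orthogonality of $\bv$:
\[
\eta^2=(\breve\bv,\bw-\nabla s)=(\breve\bv,\bw)+(\dive\breve\bv,s)=\Lambda(\bv,\bu)=\Lambda(\bv,\bu-\Pi_{l-1}\bu)\leq Ch_l\,\eta\,\|\bv\|_\Lambda.\qedhere
\]
\end{proof}

\section{The Multigrid Algorithm}\label{algo}

We recall the method of \cite{OhMG}. Number the vertices of $\TT_l$ by $j=1,\dots,N_l$ in any order. Let $\bC_{l,j}$ consist of the functions in $\bC_l$ that are supported in the union of the triangles having vertex $j$. Define $\Lambda_l:\bC_l\to\bC_l$ by $(\Lambda_l\bu,\bv)_r=\Lambda(\bu,\bv)$ for all $\bu,\bv\in\bC_l$, and let $Q_l$ be the $\bL^2_r$-orthogonal projection onto $\bC_l$. Let $P_l$ and $P_{l,j}$ be the $\Lambda$-orthogonal projections onto $\bC_l$ and $\bC_{l,j}$.

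\begin{algorithm}[multiplicative smoothing]
Let $\bu,\bff\in\bC_l$. A \emph{forward sweep} replaces $\bu$ by $\bu+\bt_j$ for $j=1,\dots,N_l$ in turn, where $\bt_j\in\bC_{l,j}$ solves
\[
\Lambda(\bt_j,\bphi)=(\bff,\bphi)_r-\Lambda(\bu,\bphi)\quad\text{for all }\bphi\in\bC_{l,j}.
\]
A \emph{backward sweep}, which is the transposed smoother, visits the vertices in the reverse order.
\end{algorithm}

\begin{algorithm}[V-cycle]
Put $\mathrm{mg}_1(\bu,\bff)=\Lambda_1^{-1}\bff$. For $l\geq2$, compute $\mathrm{mg}_l(\bu,\bff)$ by updating $\bu$ in three steps:
\begin{enumerate}
\item do one forward sweep;
\item add $\mathrm{mg}_{l-1}(\mathbf 0,Q_{l-1}(\bff-\Lambda_l\bu))$ to $\bu$;
\item do one backward sweep.
\end{enumerate}
\end{algorithm}

If $\bu^*\in\bC_l$ solves (\ref{problem}), then $\mathrm{mg}_l(\bu,\bff)-\bu^*=E_l(\bu-\bu^*)$ for a linear operator $E_l$ on $\bC_l$. A forward sweep multiplies the error by $S_l=(I-P_{l,N_l})\cdots(I-P_{l,1})$, and a backward sweep multiplies it by the $\Lambda$-adjoint $S_l^*$. Since $Q_{l-1}\Lambda_l=\Lambda_{l-1}P_{l-1}$ on $\bC_l$, we have
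\begin{equation}\label{E}
E_1=0,\qquad E_l=S_l^*\,(I-P_{l-1}+E_{l-1}P_{l-1})\,S_l .
\end{equation}
By induction, $E_l$ is self-adjoint with respect to $\Lambda$.

\begin{theorem}\label{main}
Let $\Ob$ be convex, and let $\TT_1,\TT_2,\dots$ be the uniformly refined meshes of section~\ref{prelim}. There is a number $0<\delta<1$, depending only on $\Omega$ and $\TT_1$, such that for all integers $|k|\geq1$ and $l\geq1$,
\[
0\leq\Lambda(E_l\bu,\bu)\leq\delta\,\Lambda(\bu,\bu)\quad\text{for all }\bu\in\bC_l .
\]
\end{theorem}

Thus each cycle multiplies the $\Lambda$-norm of the error by at most $\delta$. This is \cite[Theorem 5.1]{OhMG}, except that there $\delta$ is allowed to depend on $k$.

\section{Multigrid Analysis}\label{analysis}

We first construct the splitting into vertex patches.

\begin{lemma}\label{split}
Let $\Ob$ be convex. There is a constant $C_0>0$, depending only on $\Omega$ and $\TT_1$, with the following property. If $l\geq2$ and $\bv\in\bC_l$ is $\Lambda$-orthogonal to $\bC_{l-1}$, then
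\[
\bv=\sum_{j=1}^{N_l}\bv_j\quad\text{with}\quad\bv_j\in\bC_{l,j}\quad\text{and}\quad\sum_{j=1}^{N_l}\|\bv_j\|_\Lambda^2\leq C_0\|\bv\|_\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $h=h_l$, and take $\bb$ and $\bc$ from Lemma~\ref{duality}. Let $\lambda_j$ be the continuous piecewise linear hat function of vertex $j$. We regard it also as a Lipschitz function on $\Ob$ that is independent of $\theta$. Define
\[
\bY_j=\lambda_j\bc+\curl(\lambda_j\bb)=\lambda_j\breve\bv+\nabla\lambda_j\times\bb,\qquad\by_j=M\bY_j .
\]
The first expression shows that $\bY_j\in\bH(\dive,\Ob)$, with $\dive\bY_j=\lambda_j\dive\breve\bv+\nabla\lambda_j\cdot\bc$. By (\ref{Mdiv}) and (\ref{M}), $\by_j\in\bH_r(\dk,\Omega)$, and for each $K\in\TT_l$,
\begin{equation}\label{ydiv}
\|\dk\by_j\|_{r,K}\leq\|\dk\bv\|_{r,K}+Ch^{-1}\|\bc\|_{\Kb}.
\end{equation}
The second expression shows that $\by_j=\lambda_j\bv+M(\nabla\lambda_j\times\bb)$. On $\Kb$ we have $\nabla\lambda_j=\alpha\be_r+\beta\be_z$ with constants $|\alpha|,|\beta|\leq Ch^{-1}$. So the cylindrical components of $\nabla\lambda_j\times\bb$ are
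\[
(-\beta b_\theta,\ \beta b_r-\alpha b_z,\ \alpha b_\theta),
\]
and their $r$- and $z$-derivatives are bounded pointwise by $Ch^{-1}|\nabla\bb|$. Using the inverse inequality in (\ref{mesh}) for $\lambda_j\bv$, we find that $\by_j|_K\in\bH^1_r(K)$ and
\begin{equation}\label{yH1}
\|\by_j\|_{r,K}+h|\by_j|_{1,r,K}\leq C\bigl(\|\bv\|_{r,K}+h^{-1}\|\bb\|_{\Kb}+|\bb|_{1,\Kb}\bigr).
\end{equation}

By Theorem~\ref{Pi}, $\bv_j=\Pi_l\by_j$ belongs to $\bC_l$. It vanishes on every triangle on which $\lambda_j$ vanishes, so $\bv_j\in\bC_{l,j}$. Since $\sum_j\lambda_j=1$, we have $\sum_j\bv_j=\Pi_lM\breve\bv=\bv$. Combining (\ref{commute}) with (\ref{ydiv}), and (\ref{stable}) with (\ref{yH1}), gives
\[
\|\bv_j\|_{\Lambda,K}^2\leq C\bigl(\|\bv\|_{\Lambda,K}^2+h^{-2}\|\bc\|_{\Kb}^2+h^{-2}\|\bb\|_{\Kb}^2+|\bb|_{1,\Kb}^2\bigr).
\]
At most three of the $\bv_j$ are nonzero on $K$. Summing over $j$ and $K$ and applying Lemma~\ref{duality} finishes the proof.
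\end{proof}

What remains is the standard V-cycle induction \cite{BH,Bramble,AFW97}.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\delta=9C_0/(1+9C_0)$. The assertion is trivial for $l=1$. Let $l\geq2$, and suppose that it holds on level $l-1$. Given $\bu\in\bC_l$, define
\[
\bu_0=\bu,\qquad\bt_j=P_{l,j}\bu_{j-1},\qquad\bu_j=\bu_{j-1}-\bt_j\qquad(1\leq j\leq N_l),
\]
and let $\bw=\bu_{N_l}=S_l\bu$. Each $\bu_j$ is $\Lambda$-orthogonal to $\bC_{l,j}$, and hence
\begin{equation}\label{pyth}
\sum_j\|\bt_j\|_\Lambda^2=\|\bu\|_\Lambda^2-\|\bw\|_\Lambda^2 .
\end{equation}
Split $\bv=(I-P_{l-1})\bw$ as in Lemma~\ref{split}. Since $\Lambda(\bu_j,\bv_j)=0$ and each triangle lies in exactly three patches,
\begin{align*}
\|\bv\|_\Lambda^2&=\sum_j\Lambda(\bw-\bu_j,\bv_j)=-\sum_j\sum_{i>j}\Lambda(\bt_i,\bv_j)\\
&\leq\sum_K\Bigl(\sum_i\|\bt_i\|_{\Lambda,K}\Bigr)\Bigl(\sum_j\|\bv_j\|_{\Lambda,K}\Bigr)
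\leq3\Bigl(\sum_i\|\bt_i\|_\Lambda^2\Bigr)^{1/2}C_0^{1/2}\|\bv\|_\Lambda .
\end{align*}
With (\ref{pyth}) and $9C_0(1-\delta)=\delta$, this yields
\begin{equation}\label{smooth}
(1-\delta)\|\bv\|_\Lambda^2\leq\delta\bigl(\|\bu\|_\Lambda^2-\|\bw\|_\Lambda^2\bigr).
\end{equation}
By (\ref{E}),
\[
\Lambda(E_l\bu,\bu)=\|\bv\|_\Lambda^2+\Lambda(E_{l-1}P_{l-1}\bw,P_{l-1}\bw).
\]
By the induction hypothesis, this is nonnegative and at most
\[
\|\bv\|_\Lambda^2+\delta\|P_{l-1}\bw\|_\Lambda^2=(1-\delta)\|\bv\|_\Lambda^2+\delta\|\bw\|_\Lambda^2 .
\]
By (\ref{smooth}), the right side is at most $\delta\|\bu\|_\Lambda^2$.
\end{proof}

\section{Concluding Remarks}\label{concl}

The bound is uniform in $k$ for two reasons. The regularity theorem is applied on $\Ob$, where $k$ plays no role, and the estimates for $\Pi_l$ involve $k$ only through factors $1/|k|\leq1$. So on a convex domain, a number of V-cycles that is independent of both the meshsize and the mode $|k|\geq1$ reduces the error by a prescribed factor.

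We have not treated the mode $k=0$, which needs a different finite element space. Nor have we treated nonconvex domains, where Theorem~\ref{reg} can fail, although the computations in \cite{OhMG} suggest that the convergence remains uniform there.

\begin{thebibliography}{99}

\bibitem{ABDG} C.~Amrouche, C.~Bernardi, M.~Dauge, and V.~Girault, \emph{Vector potentials in three-dimensional non-smooth domains}, Math. Methods Appl. Sci., 21 (1998), pp.~823--864.

\bibitem{AFW97} D.~N. Arnold, R.~S. Falk, and R.~Winther, \emph{Preconditioning in $H(\mathrm{div})$ and applications}, Math. Comp., 66 (1997), pp.~957--984.

\bibitem{AFW00} D.~N. Arnold, R.~S. Falk, and R.~Winther, \emph{Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$}, Numer. Math., 85 (2000), pp.~197--217.

\bibitem{BBD} Z.~Belhachmi, C.~Bernardi, and S.~Deparis, \emph{Weighted Cl\'ement operator and application to the finite element discretization of the axisymmetric Stokes problem}, Numer. Math., 105 (2006), pp.~217--247.

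\bibitem{BH} D.~Braess and W.~Hackbusch, \emph{A new convergence proof for the multigrid method including the V-cycle}, SIAM J. Numer. Anal., 20 (1983), pp.~967--975.

\bibitem{Bramble} J.~H. Bramble, \emph{Multigrid Methods}, Pitman Research Notes in Mathematics 294, Longman, 1993.

\bibitem{CGO} D.~M. Copeland, J.~Gopalakrishnan, and M.~Oh, \emph{Multigrid in a weighted space arising from axisymmetric electromagnetics}, Math. Comp., 79 (2010), pp.~2033--2058.

\bibitem{CGP} D.~M. Copeland, J.~Gopalakrishnan, and J.~E. Pasciak, \emph{A mixed method for axisymmetric div-curl systems}, Math. Comp., 77 (2008), pp.~1941--1965.

\bibitem{Ervin} V.~J. Ervin, \emph{Approximation of axisymmetric Darcy flow}, preprint, Clemson University, 2012.

\bibitem{GP} J.~Gopalakrishnan and J.~E. Pasciak, \emph{The convergence of V-cycle multigrid algorithms for axisymmetric Laplace and Maxwell equations}, Math. Comp., 75 (2006), pp.~1697--1719.

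\bibitem{Hiptmair} R.~Hiptmair, \emph{Multigrid method for $H(\mathrm{div})$ in three dimensions}, Electron. Trans. Numer. Anal., 6 (1997), pp.~133--152.

\bibitem{LXZ} Q.~Liang, X.~Xu, and S.~Zhang, \emph{On a sharp estimate of overlapping Schwarz methods in $H(\mathrm{curl};\Omega)$ and $H(\mathrm{div};\Omega)$}, arXiv:2304.10026, 2023.

\bibitem{Oh15} M.~Oh, \emph{de Rham complexes arising from Fourier finite element methods in axisymmetric domains}, Comput. Math. Appl., 70 (2015), pp.~2063--2073.

\bibitem{OhHodge} M.~Oh, \emph{The Hodge Laplacian on axisymmetric domains and its discretization}, arXiv:1911.08983, 2019.

\bibitem{OhMG} M.~Oh, \emph{Multigrid in H(div) on axisymmetric domains}, arXiv:1911.09621, 2019.

\bibitem{PZ} J.~E. Pasciak and J.~Zhao, \emph{Overlapping Schwarz methods in $H(\mathrm{curl})$ on polyhedral domains}, J. Numer. Math., 10 (2002), pp.~221--234.

\bibitem{Schoberl} J.~Sch\"oberl, \emph{A posteriori error estimates for Maxwell equations}, Math. Comp., 77 (2008), pp.~633--649.

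\bibitem{Toselli} A.~Toselli, \emph{Overlapping Schwarz methods for Maxwell's equations in three dimensions}, Numer. Math., 86 (2000), pp.~733--752.

\end{thebibliography}

\end{document}
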